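# Optimal Signal Rates for Split-and-Merge Bayesian Variable Selection with Heavy-Tailed Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how strong a signal must be for split-and-merge variable selection in linear regression with Gaussian errors. The $k$ true predictors have a bounded moment of order $\alpha\in[1,2]$ and are identifiable, with margin $\delta$, against sufficiently many others. They need not be marginally related to the response. The $P$ predictors are split into about $\sqrt P$ subsets, each of which reports at most $P^{1/5}$ bits and columns, and $n=P^{o(1)}$. For fixed $k\ge3$, fixed small $\delta$, and bounded coefficients and noise level, the necessary and sufficient size of the smallest coefficient is of order
$$\sigma\,(\log P/n)^{\max\{1/4,\;1-1/\alpha\}},$$
apart from a logarithmic gap at $\alpha=4/3$. The full-data posterior needs only $\sigma(\log P/n)^{1/2}$. For $\alpha>4/3$ we also obtain the optimal dependence on $k$ and $\delta$. The rates are attained by several rounds of parallel screening followed by Bayesian selection on the merged data, in time nearly linear in $P$.

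## 1 The problem

We observe $n$ independent copies of $(x,y)$, where
$$y=x^T\beta^*+\varepsilon,\qquad x\in\mathbb R^P,\qquad P\ge n,$$
and $\varepsilon\sim N(0,\sigma^2)$ is independent of $x$. The aim is to find the support $T$ of $\beta^*$ without processing all predictors together.

**Penalized likelihood approaches.** Sun, Zhou and Fan (2020), Liu, Li and Caramanis (2019), and Merad and Gaïffas (2023) give efficient sparse estimators when the predictors have four moments. Zhou et al. (2026) relate the sample size needed by a robust gradient method to a tail index of the design. Lecué and Mendelson (2017) show that $\ell_0$ minimization needs only a small-ball condition, but it is a combinatorial search.

**Bayesian approaches.** Jiang (2007), Narisetty and He (2014), and Yang, Wainwright and Jordan (2016), among others, establish consistency of posteriors computed from the full data.

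**Split-and-merge approaches.** The split-and-merge (SaM) method of Liang (2014) and Song and Liang (2015) screens each subset of predictors once and then selects from the survivors. In the numbering of Liang (2014), its theory has two parts.

- Theorem 3 gives sure screening for a correctly specified model. The error is exponentially small under an exponential moment condition, and tends to zero under second moments.
- Theorems 4 and 5 show that a fixed subset retains the predictors with a nonzero coefficient in the Kullback–Leibler projection onto that subset.

An identifiable true predictor can have projection coefficient zero. For example, take $x_1=z_1-z_2$, $x_2=z_2$ and $y=x_1+x_2+\varepsilon$, with $z_1,z_2$ and the other predictors independent standard normal. Then $x_2$ is invisible in every subset that omits $x_1$. Later methods for split predictors, such as those of Wang, Dunson and Leng (2016) and Chen and Zhang (2026), have guarantees for Gaussian or sub-Gaussian designs.

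**Results.** We prove consistency of a modified SaM with no condition on projection coefficients and with as little as one moment. We then show that its signal requirement is optimal. Write $b$ for a lower bound on $\min_{t\in T}|\beta^*_t|/\sigma$. In the setting of the abstract, the rates are as follows.

| Procedure | Moment order | Order of $b$ | Status |
|---|---|---|---|
| Full-data posterior | $1\le\alpha\le2$ | $(\log P/n)^{1/2}$ | sufficient |
| Split data | $4/3<\alpha\le2$ | $(\log P/n)^{1-1/\alpha}$ | necessary and sufficient |
| Split data | $1\le\alpha<4/3$ | $(\log P/n)^{1/4}$ | necessary and sufficient |

The main result is Theorem 5. To our knowledge, neither the matching rates nor the change of regime at $4/3$ has been established before. Proofs are in the Appendix.

## 2 Sparsity, moment and identifiability conditions

Let $b\in(0,1]$, $\Lambda\in[1,P]$ and $\alpha\in[1,2]$. Put $q=\alpha/(\alpha-1)$, with $q=\infty$ when $\alpha=1$.

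- **(S)** $|T|=k\ge1$, $\min_{t\in T}|\beta^*_t|\ge b\sigma$, $\|\beta^*\|_\infty\le\Lambda$ and $\Lambda^{-1}\le\sigma\le\Lambda$.
- **(M$_\alpha$)** $E|x_t|^\alpha\le1$ for every $t\in T$.
- **(B)** If $t\in T$, $\Delta_t=1$, and $\Delta$ has at most $\bar r$ other nonzero entries, then $E[1-\exp\{-(x^T\Delta)^2\}]\ge\delta$.

Condition (B) is condition $(B_1)$ of Liang (2014). His weakest tail condition, $(A_2)$, implies (M$_2$) after rescaling. We assume nothing about the tails of predictors outside $T$. The letters $C$ and $c$ denote large and small positive constants, which may change from line to line.

## 3 Posterior consistency for correctly specified models

Let $S$ be a set of predictors, let $D_S=(y,X_S)$, and fix integers $m$ and $h$. Give each model $\xi\subseteq S$ with $|\xi|\le m$ and linearly independent columns a prior weight $\{\lambda/(1-\lambda)\}^{|\xi|}$, where $\lambda\in[1/P,1/2]$. Take
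$$\pi(\sigma^2)\propto\sigma^{-2},\qquad \beta_\xi\mid\xi,\sigma^2\sim N\{0,g\sigma^2(X_\xi^TX_\xi)^{-1}\},\qquad 1+g=e^{40h}.$$
With $\mathrm{RSS}_\xi$ denoting the residual sum of squares, integration gives
$$\pi(\xi\mid D_S)\propto e^{-\kappa|\xi|}\big(\mathrm{RSS}_\xi+\|y\|^2/g\big)^{-n/2},\qquad \kappa=20h+\log\frac{1-\lambda}{\lambda}.\tag{1}$$

**Theorem 1.** Assume (S), (M$_1$) and (B). There are absolute constants $C,c$ such that the following holds. If
$$k\le m\le\bar r/2,\qquad h\ge C\log P,\qquad mh\le c\delta n,\qquad kh\le c\delta b^2n,\tag{2}$$
then, with probability at least $1-Ce^{-h}$, we have $\pi(T\mid D_S)\ge1-e^{-h}$ simultaneously for all $S\supseteq T$.

In particular, $S$ may depend on the data. The choice $S=\{1,\dots,P\}$ gives the first row of the table.

## 4 Variable screening for misspecified models

A single subset generally omits true predictors, so we let the subsets compete repeatedly to improve a common fit. Both algorithms below maintain an estimate $\hat\beta$, initially zero, and proceed in phases. Each phase has three parts.

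1. Compute a sparse correction $\hat v$ by a greedy *fit*.
2. For each $j\in\operatorname{supp}\hat v$, repeat the fit with predictor $j$ barred. *Confirm* $j$ if the result is appreciably worse.
3. Add $\hat v_j$ to $\hat\beta_j$ for each confirmed $j$, and record $\operatorname{supp}\hat\beta$ as a candidate model.

A greedy step with no available predictor is skipped. The ingredients include the distributed Frank–Wolfe method (Bellet et al., 2015), restarts on shrinking balls (see Merad and Gaïffas, 2023), and truncation combined with Huber's loss (Sun, Zhou and Fan, 2020).

### 4.1 Algorithm 1: screening by the mean

Clip each column at its $(4h+1)$th largest absolute value, and call the result $\tilde x_j$. Put $w_j=\|\tilde x_j\|/\sqrt h$, and discard columns with $w_j=0$. Let $\rho(u)=u^2/2$ for $|u|\le1$ and $\rho(u)=|u|-1/2$ otherwise.

There is one phase for each power of two $\nu\in[1/P,4P^2]$, in decreasing order. A fit consists of $m$ Frank–Wolfe steps, started at zero with step sizes $2/(l+2)$, $l=0,\dots,m-1$, for minimizing
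$$L(v)=\sum_{i=1}^n\rho\Big(\frac{y_i-x_i^T\hat\beta-\tilde x_i^Tv}{\nu}\Big)\quad\text{over}\quad\mathcal V=\Big\{v:\sum_jw_j|v_j|\le m\nu\Big\}.$$
Each step moves towards the vertex $\pm m\nu e_j/w_j$ that minimizes the linearization of $L$. Predictor $j$ is confirmed if barring it raises the final value of $L$ by more than $24mh$.

**Theorem 2.** Assume (S), (M$_\alpha$) with $\alpha\in(1,2]$, and (B). For a sufficiently small absolute constant $c_0$, set
$$h=\lfloor n(c_0\delta b/k)^q\rfloor,\qquad B=(n/h)^{1/\alpha},\qquad m=\lceil 50000\,k^2B^2h/(n\delta)\rceil.$$
Suppose that $h\ge C\log P$ and $\bar r\ge2m$, with $C$ absolute. Then (2) holds, $m\le n/h$, and $T$ is among the candidates with probability at least $1-Ce^{-h}$.

The exponent $q$ is familiar from greedy approximation in $L_\alpha$ (Donahue et al., 1997). It diverges as $\alpha\downarrow1$. The next algorithm avoids this divergence.

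### 4.2 Algorithm 2: screening by the mean and the variance

A predictor can now also improve the fit by removing observations in which it is large and the residual is unusually variable. This resembles filtering in robust estimation (Diakonikolas et al., 2019).

Let $\eta$ be a small constant depending on $k$ and $\delta$. Run the following procedure once for each $B\in\{2^l:0\le l\le4k/\eta\}$, and pool the candidates. Put
$$\nu=2kB\Lambda,\qquad M=\lfloor\delta B/(32\eta)\rfloor,\qquad B_l=(160k/\delta)\{1+1/(4k)\}^l.$$

A *state* consists of a region $G\subseteq\mathbb R^P$ and a vector $v$. Its score is
$$\mathcal L(G,v)=-2\nu^2E\Big[\exp\Big\{-\frac{(y-x^T(\hat\beta+v))^2}{2\nu^2}\Big\}\,\Big|\,x\in G\Big].$$
A *step with tolerance $\tau$* estimates the scores of the permitted new states and moves to the lowest. The estimates are sample averages over a fresh batch of $C\tau^{-2}\log P$ observations from the second half of the sample. Predictor $j$ *passes $(u,p)$* if the average of $\min(1,x_{ij}^2/u^2)$ over the first half is at most $2p$.

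There is one phase for each $a=\Lambda,\Lambda/2,\dots$ with $a\ge b/\Lambda$. A fit starts from $(\mathbb R^P,0)$ and has two parts.

1. Let $l_*$ be the first index with $B_{l_*}\ge2k\nu/a$. For $l=l_*,\dots,0$, take a step with tolerance $a^2B_l$ among the states $(G\cap\{|x_j|\le B_l\},0)$, where $j$ passes $(B_l,1/B_l)$.
2. For $l=0,\dots,M-1$, put $\zeta_l=4/(l+8k)$. Take a step with tolerance $\zeta_l^2a^2\eta B$ among the states
$$\big(G\cap\{|x_j|\le B\},\ (1-\zeta_l)v\pm\zeta_lka\,e_j\big),$$
where $j$ passes $(B,\eta/B)$.

Final scores are estimated to within $\delta a^2/400$ on fresh batches. Predictor $j$ is confirmed if barring it raises the estimate by more than $\delta a^2/100$.

**Theorem 3.** Assume (S), (M$_1$) and (B). There is a constant $C=C(k,\delta,\Lambda)$ such that, if $\bar r\ge C$ and $n\ge Cb^{-4}\log P$, then $T$ is among the candidates with probability at least $1-C/P$.

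## 5 The SaM approach and its optimality

The complete procedure is as follows.

1. **Split.** Partition the predictors into $K$ subsets of size $s=P/K$.
2. **Stage I.** Run Algorithm 1 or 2. At each greedy step, every subset reports its best column.
3. **Stage II.** Merge the candidates into a set $S$, and return the candidate with the largest posterior probability (1).

After Algorithm 1, Stage II uses the same $m$ and $h$. After Algorithm 2, it uses $m=k$ and $h=\lceil C\log P\rceil$. Under the conditions of Theorem 2 or 3, Theorem 1 shows that the output is $T$, with failure probability $Ce^{-h}$ or $C/P$ respectively.

For example, suppose that $k,\delta,b,\Lambda$ are fixed, $\bar r\to\infty$ and $\log P=o(n)$. Then second moments give an error probability of at most $e^{-cn}$ for the whole two-stage procedure and large $n$.

To state optimality, define a *split procedure with budget $N$*. The partition is chosen independently of the data. A public record initially holds the response vector and a random seed. At each turn, the record determines one of two actions:

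- a specified subset appends one bit, computed from its own columns and the record;
- a specified column is appended in full.

Each subset contributes at most $N$ bits and $N$ columns. The output $\hat T$ is a function of the final record. Computation is unrestricted, and the turns may be interleaved arbitrarily. This class contains the original SaM whenever each subset retains at most $cN/\log s$ predictors.

**Theorem 4.** Let $\alpha\in(1,2]$, $k\ge3$ and $\delta\le\delta_0(\alpha)$. Put
$$n_0=(k/\sqrt\delta)^q\,(b\sqrt\delta)^{-\min(q,4)},$$
divided by $\log^7\{e/(b\sqrt\delta)\}$ if $\alpha=4/3$. Suppose that $n\le c(\alpha)n_0\log s$ and $k^2N\le\sqrt s$. For every split procedure with budget $N$, there is a distribution satisfying (S), (M$_\alpha$) and (B), with $\sigma=1$ and $\bar r=P-1$, under which
$$\Pr(\hat T=T)\le k^2/K+3s^{-1/8}.$$

**Theorem 5 (Main theorem).** Let $P\to\infty$, $K\asymp s\asymp\sqrt P$, $n=P^{o(1)}$, $3\le k\le n$ and $\delta\le\delta_0(\alpha)$. Define $n^*$ in two cases.

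- **(a)** If $4/3<\alpha\le2$, let $n^*=\{k/(\delta b)\}^{\alpha/(\alpha-1)}\log P$. Here $k,\delta,b,\Lambda$ may vary with $P$, and constants depend only on $\alpha$.
- **(b)** If $1\le\alpha<4/3$ and $k,\delta,\Lambda$ are fixed, let $n^*=b^{-4}\log P$. Here constants depend on $\alpha,k,\delta,\Lambda$.

Consider the distributions satisfying (S), (M$_\alpha$) and (B) with $\bar r\ge Cn^*/\log P$.

If $n\ge Cn^*$, the procedure above has budget $P^{o(1)}$ and selects $T$ with probability tending to one, uniformly over these distributions. If $n\le cn^*$, every split procedure with budget $P^{1/5}$ has worst-case success probability tending to zero.

At $\alpha=4/3$, the statement of (b) holds with $cn^*$ replaced by $cn^*/\log^7(e/b)$.

## 6 Example: a least favourable design

The following design proves Theorem 4. It adapts the triple $(2^Z,2^Z,-2^{Z+1})$ of Puccetti et al. (2019, Example 2.6), who used it to show that marginal laws need not determine a constant sum. We allow the sum to grow with the level $Z$, which trades moments against detectability.

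Let $\tau=C\sqrt\delta\le1$ and $\omega=b\tau$. If $\alpha<2$, let $D$ be the least nonnegative integer with $2^{D(\alpha-1)}\ge1/\omega$. If $\alpha=2$, let $D=0$. For an integer $L_0\ge1$ chosen in the proof, put $L=L_0+D$ and
$$z_l=1\quad(0\le l\le L_0),\qquad z_{L_0+i}=\{1+\min(i,D-i)\}^2\,2^{i(\alpha-1)}\quad(0\le i\le D).$$
Define $A_0=0$ and $A_{l+1}=2A_l+z_l$.

Draw a level $l\in\{0,\dots,L\}$ with probability $p_l\propto2^{-l}/z_l$. Let $u\in\mathbb R^k$ be a uniformly random permutation of
$$(-A_l,-A_l,A_{l+1},0,\dots,0),$$
multiplied by a random sign. With an independent $Z\sim N(0,I_k-\mathbf 1\mathbf 1^T/k)$, set
$$x_T=\tau u+Z/2,\qquad\beta_t^*=b\quad(t\in T),\qquad\sigma=1.$$
Thus $y=\omega W+\varepsilon$, where $W=\sum_tu_t=\pm z_l$. All other predictors are independent draws from the marginal law $\mu$ of $x_t$.

The conditional mean of $W$ given $u_t$ is zero except at the largest value of $|u_t|$. What remains visible is this rare value and a change of order $b^2$ in the conditional variance of $y$. These two effects produce the exponents $q$ and $4$.

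## 7 Time complexity analysis

Algorithm 1 takes $O(m^2\log P)$ greedy steps, each costing $O(nP)$ operations in total. Its budget is $O(m^2\log^2P)$. The barred fits can run simultaneously, so $O(m\log P)$ rounds suffice. With $K\asymp\sqrt P$ processors, the running time is $O(m^2n\sqrt P\log P)$.

For fixed $k,\delta,\Lambda$, Algorithm 2 takes $O(\log^2P)$ steps and $O(nP\log P)$ operations. Its budget is $O(\log^3P)$. In both cases, Stage II evaluates (1) at only $O(\log P)$ models.

## 8 Discussion

- Splitting costs a polynomial factor in signal strength whenever $\alpha<2$. For fixed $k$ and $\delta$, this loss stops growing at $\alpha=4/3$.
- Even at $\alpha=2$, a split procedure needs order $k^2\log P/(\delta b)^2$ observations. The full posterior needs at most order $k\log P/(\delta b^2)$.
- Our Stage I is iterative and is not posterior based. Its tuning uses the parameters of the model class, but not $\sigma$. The constants in Theorem 3 are large, and we make no practical claim for them.
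- The logarithmic gap at $4/3$ remains open, as does the joint dependence on $k,\delta,b$ for $\alpha\le4/3$. The lower bound does not cover overlapping subsets or repeated repartitioning.

## Appendix: Proofs

### A.1 Empirical identifiability

The following lemma uses the small-ball method, as in Lecué and Mendelson (2017). Let $I=\{i:|\varepsilon_i|\le\sigma\}$.

**Lemma 1.** Assume (B) and (2). With probability at least $1-e^{-h}$, every $\Delta$ with at most $2m$ nonzero entries and with $\Delta_t=1$ for some $t\in T$ satisfies
$$\sum_{i\in I}\min\{1,(x_i^T\Delta)^2\}\ge\delta n/4.$$

*Proof.* Let $\mathbb P$ and $\mathbb P_n$ be the true and empirical laws. For a class of sets with shatter coefficient $\mathcal S$, the relative deviation inequality (Anthony and Shawe-Taylor, 1993) states that
$$\mathbb P_n(A)\ge\mathbb P(A)-\gamma\sqrt{\mathbb P(A)}\quad\text{for all }A,$$
except with probability $4\mathcal S(2n)e^{-n\gamma^2/4}$.

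Apply it to the sets $\{|x^T\Delta|>1,\ |\varepsilon|\le\sigma\}$ with $\Delta$ $2m$-sparse. Sauer's lemma for halfspaces gives $\mathcal S(2n)\le P^{2m}(2n+1)^{4m+2}$. With $\gamma^2=\delta/16$, the exceptional probability is at most $e^{-h}$ by (2). Outside the exceptional event, $\mathbb P_n(A)\ge\mathbb P(A)/2-\delta/32$.

The class is closed under rescaling of $\Delta$, so we may integrate using $\min(1,w^2)=\int_0^11\{w^2>u\}\,du$. Condition (B) and independence give an empirical mean of at least $0.68\,\delta/2-\delta/32\ge\delta/4$. ∎

### A.2 Proof of Theorem 1

By (M$_1$), $\max_{i\le n,t\in T}|x_{it}|\le e^{2h}$ except with probability $nke^{-2h}\le e^{-h}$. With probability at least $1-Ce^{-h}$, we also have $\|\varepsilon\|^2\le2n\sigma^2$, $\mathrm{RSS}_T\ge3n\sigma^2/4$ and the conclusion of Lemma 1. In particular, $X_T$ has full rank. By (S),
$$\|y\|^2/g\le(2nP^4e^{4h}+4n\sigma^2)/g\le n\sigma^2.$$
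Hence $Q_\xi=(\mathrm{RSS}_\xi+\|y\|^2/g)/\sigma^2$ satisfies $3n/4\le Q_T\le3n$.

For $\xi\ne T$ with $|\xi|\le m$, put $U=T\setminus\xi$, $V=\xi\setminus T$ and $d=|U|+|V|$. There are at most $P^d$ models with a given $d$. Let $f_\xi$ be the residual of $X\beta^*$ after projection on $X_\xi$.

Condition on $X$. Use $\Pr(\chi^2_j>2j+3u)\le e^{-u}$, the Gaussian tail bound, and a union bound. Except with probability $Ce^{-h}$, all these models satisfy
$$\mathrm{RSS}_T-\mathrm{RSS}_{\xi\cup T}\le8dh\sigma^2,\qquad\langle\varepsilon,f_\xi\rangle^2\le4dh\sigma^2\|f_\xi\|^2.$$
Projecting $y$ on $f_\xi$ gives $\mathrm{RSS}_\xi-\mathrm{RSS}_{\xi\cup T}\ge\|f_\xi\|^2/2-4dh\sigma^2$. If $U\neq\emptyset$, Lemma 1 gives $\|f_\xi\|^2\ge\delta nb^2\sigma^2/4$. Therefore
$$Q_\xi-Q_T\ge A-12dh,\qquad A=(\delta nb^2/8)\,1\{U\ne\emptyset\}.$$

Both $A$ and $12dh$ are at most $n/8$. Since $\log(1+u)\ge u/2$ on $[0,1]$ and $\log(1+u)\ge2u$ on $[-1/2,0]$,
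$$(n/2)\log(Q_\xi/Q_T)\ge A/12-16dh.$$
Now $20h\le\kappa\le21h$, and (2) gives $2\kappa|U|\le A/12$. It follows from (1) that
$$\log\frac{\pi(\xi\mid D_S)}{\pi(T\mid D_S)}\le2\kappa|U|-\kappa d-A/12+16dh\le-4dh.$$
The sum of these ratios is at most $\sum_{d\ge1}P^de^{-4dh}\le e^{-h}$. None of the events used depends on $S$. ∎

### A.3 Proof of Theorem 2

The tuning gives $kBh/(n\delta)\le c_0b$ and $B^2h/n\ge1$. Consequently,
$$m\ge k,\qquad mh\le10^5c_0^2b^2\delta n,\qquad kB\le P,\qquad m/(kB)\le10^5c_0b<b.\tag{3}$$
This proves (2) and $m\le n/h$.

**A good event.** Put $\tilde z_j=\tilde x_j/w_j$. Then $\|\tilde z_j\|^2=h$. Since at least $4h$ entries attain the clipping level, $|\tilde z_{ij}|\le1/2$.

A sum of independent $[0,1]$-valued variables with mean at most $h$ exceeds $4h$ with probability at most $e^{-2h}$. Thus, by (M$_\alpha$), with probability at least $1-Ce^{-h}$,
$$\max_{t\in T}\sum_i\min(1,x_{it}^2/B^2)\le4h,\qquad\sum_i\min\Big(1,\frac1k\sum_{t\in T}\frac{|x_{it}|}B1\{|x_{it}|>B\}\Big)\le4h.\tag{4}$$
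Each true column is therefore clipped at a level at most $B$, and $w_t\le2B$. We also assume the event of Lemma 1, on which no true column is discarded.

Finally, Hoeffding's inequality conditional on $X$ gives
$$\Big|\sum_i\rho'(\varepsilon_i/\nu)\tilde z_{ij}\Big|\le2h\tag{5}$$
for all $j$ and all scales $\nu$, except with probability $Ce^{-h}$. The rest of the proof is deterministic.

**The induction.** Let $\theta=\beta^*-\hat\beta$ and $a=m\nu/(2kB)$. We show that each phase with $\nu\ge2\sigma$ starts with
$$\operatorname{supp}\hat\beta\subseteq T,\qquad\|\theta\|_\infty\le a,$$
and ends with the same properties for $a/2$. The first phase satisfies the hypothesis by (3). Under the hypothesis, $\theta\in\mathcal V$.

**A lower bound on the loss.** For $v\in\mathcal V$, put
$$p_i=\varepsilon_i/\nu,\qquad o_i=(x_i-\tilde x_i)^T\theta/\nu,\qquad d_i=\tilde x_i^T(\theta-v)/\nu.$$
Then $|d_i|\le m$, and $L(v)-L(\theta)=\sum_i\{\rho(p_i+o_i+d_i)-\rho(p_i+o_i)\}$. Because $\rho$ is 1-Lipschitz, removing $o_i$ changes the $i$th term by at most $2\min(|o_i|,m)$. Also,
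$$|o_i|\le\frac m{2k}\sum_{t\in T}\Big[1\{x_{it}\ne\tilde x_{it}\}+\frac{|x_{it}|}B1\{|x_{it}|>B\}\Big].$$
At most $4h$ entries of each column are changed by clipping. Together with (4), this gives $\sum_i\min(|o_i|,m)\le6mh$.

By (5), $|\sum_i\rho'(p_i)d_i|\le4mh$. The remainder $\rho(p_i+d_i)-\rho(p_i)-\rho'(p_i)d_i$ is nonnegative. It is at least $\min(1,d_i^2)/8$ for $i\in I$, because then $|p_i|\le1/2$. Hence
$$L(v)-L(\theta)\ge\tfrac18\sum_{i\in I}\min(1,d_i^2)-16mh.$$

If $v$ is $m$-sparse, then $d_i=x_i^T(\theta-v)/\nu$ outside at most $8mh\le\delta n/8$ rows. Lemma 1 and the inequality $\min(1,u^2w^2)\ge\min(1,u^2)\min(1,w^2)$ now give
$$L(v)-L(\theta)\ge\frac{\delta n}{64}\min\{1,\|(\theta-v)_T\|_\infty^2/\nu^2\}-16mh.\tag{6}$$
The choice of $m$ and (3) ensure that $(\delta n/64)\min\{1,a^2/(4\nu^2)\}>48mh$. Thus, for $m$-sparse $v\in\mathcal V$,
$$L(v)\le L(\theta)+32mh\quad\Longrightarrow\quad\|(\theta-v)_T\|_\infty\le a/2.\tag{7}$$

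**Confirmation.** We use Theorem 1 of Jaggi (2013). If a convex function satisfies
$$L(v+\zeta(v'-v))\le L(v)+\zeta\nabla L(v)^T(v'-v)+\Gamma\zeta^2/2$$
on a compact convex set for $\zeta\in[0,1]$, then $m$ Frank–Wolfe steps come within $2\Gamma/(m+2)$ of its minimum. Here $\Gamma=4m^2h$ is valid. Every fit in which no true predictor is barred therefore has loss at most $L(\theta)+8mh$.

By (6), $L(\hat v)\ge L(\theta)-16mh$, so no false predictor is confirmed. By (7), each confirmed predictor has $|\theta_t-\hat v_t|\le a/2$. If $t\in T$ is not confirmed, then either $\hat v$ or the fit barring $t$ has $t$th coordinate zero and loss at most $L(\theta)+32mh$. Then (7) gives $|\theta_t|\le a/2$. This completes the induction.

After the phase with $\nu\in[2\sigma,4\sigma)$, we have $\|\theta\|_\infty\le\sigma m/(kB)<b\sigma$. The candidate recorded in that phase is $T$. ∎

### A.4 Proof of Theorem 3

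**Choice of $B$.** For every real $u$, $\sum_{l\ge0}2^l\min(1,4^{-l}u^2)\le4|u|$. Sum over $t\in T$ and take expectations. One of the permitted values of $B$ must satisfy
$$E\min(1,x_t^2/B^2)\le\eta/B\qquad(t\in T).$$
We analyse the run with this $B$. By (M$_1$), also $E\min(1,x_t^2/B_l^2)\le1/B_l$.

**Sampling error.** Every test $(u,p)$ in the algorithm has $p\ge cb$. By Chernoff's bound, except with probability $C/P$, all true predictors pass all tests, and every predictor passing $(u,p)$ satisfies
$$E\min(1,x_j^2/u^2)\le4p.$$
The first part of any fit therefore removes probability at most $\sum_l4/B_l\le\delta/8$. The second removes at most $4M\eta/B\le\delta/8$. Every region considered has probability at least $1-\delta/4$.

Condition on the past at each step. Hoeffding's inequality shows that, except with total probability $C/P$, all steps estimate all their scores to within $\tau/6$, and final scores have the stated accuracy.

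The tolerances in the first part form a geometric sequence, and $M$ is bounded. A phase thus uses at most $Ca^{-4}\log P$ observations. All phases together use at most $Cb^{-4}\log P\le n/2$ observations.

**The score.** Put $\theta=\beta^*-\hat\beta$, $w^2=2(\nu^2+\sigma^2)$, and
$$\psi(u)=w^2(1-e^{-u^2/w^2}),\qquad\Phi(G,v)=E[1_G\,\psi(x^T(\theta-v))],\qquad\Psi=\Phi/\Pr(G).$$
Since $\nu\ge\sigma$, Gaussian integration gives $\mathcal L=\text{constant}+\vartheta\Psi$ with $\vartheta\in[1/3,1]$. The constant and $\vartheta$ are the same for all states. Direct calculation gives
$$\tfrac12\min(u^2,w^2)\le\psi(u)\le\min(u^2,w^2),\qquad|\psi''|\le2,\qquad\psi'^2\le4\psi,$$
and $u\psi'(u)\ge\psi(u)$ for $|u|\le w$.

A step with tolerance $\tau$ minimizes $\Psi$ to within $\tau$. If each permitted move removes probability at most $p\le1/4$, it follows that
$$\Phi_{\rm new}\le(1+4p)\,\Phi(G',v')+\tau\tag{8}$$
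for every permitted state $(G',v')$.

Assume inductively that $\operatorname{supp}\hat\beta\subseteq T$ and $\|\theta\|_\infty\le a$. Consider a fit in which no true predictor is barred. Until $\eta$ is fixed below, constants depend only on $k$ and $\delta$.

**First part of the fit.** Initially $\Phi\le wE|x^T\theta|\le2\nu ka\le a^2B_{l_*}$.

At step $l$, average (8) over the moves given by a uniformly chosen $t\in T$. The region $\{\max_{t\in T}|x_t|\le B_l\}$ contributes at most $k^2a^2B_l$ to $\Phi$. Every point outside it is removed with probability at least $1/k$. As $4p\le16/B_0\le1/(10k)$,
$$\Phi_{\rm new}\le\{1+1/(10k)\}\{(1-1/k)\Phi+ka^2B_l\}+a^2B_l.$$
Since $\{1+1/(10k)\}(1-1/k)\{1+1/(4k)\}\le1-1/(3k)$, induction gives $\Phi\le7k^2a^2B_l$ after step $l$. The first part ends with $\Phi\le Ca^2$.

**Second part of the fit.** We use Maurey's sampling argument. Choose $t$ uniformly from $T$ and a sign $\varsigma$ with $E(\varsigma\mid t)=\theta_t/a$, so that $\varsigma ka\,e_t$ has mean $\theta$. Write $E_*$ for this average. Put
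$$\hat x_j=x_j1\{|x_j|\le B\},\qquad u=x^T(\theta-v),\qquad R=\varsigma ka\,\hat x_t-\hat x^Tv.$$
On the new region, the move given by $(t,\varsigma)$ changes $u$ to $u-\zeta R$, where $\zeta=\zeta_l\le1/(2k)$. Moreover,
$$\psi(u-\zeta R)\le\psi(u)-\zeta\psi'(u)R+\zeta^2R^2.$$

Fix $x\in G$. There are two cases.

- If $|x_t|\le B$ for all $t\in T$, then $E_*R=u$. Also $|u|\le2kaB\le w$, because $\|v\|_1\le ka$. The average new loss is at most $(1-\zeta)\psi(u)+\zeta^2E_*R^2$.
- Otherwise, the point is removed with probability at least $1/k$. The average new loss is at most
$$(1-1/k)\psi(u)+2\zeta\sqrt{\psi(u)E_*R^2}+\zeta^2E_*R^2\le\{1-1/(2k)\}\psi(u)+3k\zeta^2E_*R^2.$$

Every permitted predictor has $E\hat x_j^2\le4\eta B$. Minkowski's inequality therefore gives $EE_*R^2\le16k^2a^2\eta B$.

Take $\eta$ small enough that $M\ge8k$. Then $4p=16\eta/B\le\zeta_l/4$, and (8) yields
$$\Phi_{l+1}\le\Big(1-\frac3{l+8k}\Big)\Phi_l+\frac{Ca^2\eta B}{(l+8k)^2}.$$
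By induction, $\Phi_M\le Ca^2(1+\eta B)/M\le C\eta a^2$. Now fix $\eta$ so small that the fit ends with
$$\Psi\le\epsilon a^2,\qquad\epsilon=\delta/200.\tag{9}$$

**Confirmation.** Every fit, including one that bars a true predictor, ends with an $M$-sparse $v$ and with $\Pr(G^c)\le\delta/4$. Provided $\bar r\ge M+k$, condition (B) gives
$$\Psi\ge\Phi\ge(\delta/4)\min\{\|(\theta-v)_T\|_\infty^2,w^2\}.$$
Thus $\Psi\le10\epsilon a^2$ implies $\|(\theta-v)_T\|_\infty\le a/2$.

By (9), barring a false predictor raises the estimated score by at most $2\epsilon a^2$, so that predictor is not confirmed. The main fit has error at most $a/2$ on $T$.

If a true $t\in\operatorname{supp}\hat v$ is not confirmed, the fit barring it has $\Psi\le\epsilon a^2+3\epsilon a^2/\vartheta\le10\epsilon a^2$. Hence $|\theta_t|\le a/2$. The same bound holds for true $t\notin\operatorname{supp}\hat v$, by the accuracy of the main fit.

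The induction therefore continues with $a/2$. After the last phase, $\|\theta\|_\infty<b/\Lambda\le b\sigma$, so $\operatorname{supp}\hat\beta=T$. ∎

### A.5 Proof of Theorem 4

Constants here depend only on $\alpha$. Let $\chi^2$ be the chi-squared divergence of the law of $(x_t,y)$ from the product of its marginals.

**Lemma 2.** For a suitable $L_0$, the design of Section 6 satisfies (S), (M$_\alpha$) and (B) with $\bar r=P-1$. Moreover, $\chi^2\le C/n_0$.

*Proof.* Condition (S) is immediate. The definitions give
$$p_0\ge1/2,\qquad p_l\le2^{-l}/z_l,\qquad\omega z_l\le C,\qquad A_{l+1}\le2^l\sum_i2^{-i}z_i\le C2^l.$$

*Moments.* We have
$$E|u_t|^\alpha\le\frac Ck\sum_l\frac{2^{l(\alpha-1)}}{z_l}\le\frac{C_1}k2^{L_0(\alpha-1)}.$$
Take the largest $L_0$ for which $C_1\tau^\alpha2^{L_0(\alpha-1)}/k\le1/4$. It is at least one when $\delta_0$ is small. Minkowski's inequality gives (M$_\alpha$), and
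$$2^{-L_0}/k\le C(\tau/k)^q,\qquad2^{-L_0}\le C/k.\tag{10}$$

*Identifiability.* Adding an independent symmetric variable to $U$ reduces $E(1-e^{-U^2})$ by at most a factor of two. Let $\Delta_t=1$, and let $\Delta'$ be the component of $\Delta_T$ orthogonal to $\mathbf1$.

If $\|\Delta'\|\ge1/4$, then $\Delta_T^TZ/2$ is normal with variance at least $1/64$. Otherwise, every entry of $\Delta_T$ is at least $1/2$, and $|\tau\Delta_T^Tu|\ge\tau/2$ at level zero. In both cases the expectation in (B) is at least $c\tau^2\ge\delta$.

*Divergence.* Since $Z$ is independent of $(u,y)$, data processing allows us to replace $x_t$ by $u_t$. Let $\phi_w$ be the $N(\omega w,1)$ density, let $f_0=(\phi_1+\phi_{-1})/2$, and write $\|f\|_*^2=\int f^2/\phi_0$. The density of $y$ is at least $f_0/2\ge c\phi_0$. Consequently,
$$\chi^2\le C\,E\|f(\cdot\mid u_t)-f_0\|_*^2,$$
where $f(\cdot\mid u_t)$ is the conditional density of $y$.

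For $|\omega w|\le C$,
$$\|\phi_w-\phi_0(1+\omega wy)\|_*^2=e^{\omega^2w^2}-1-\omega^2w^2\le C\omega^4w^4.$$
So a mixture of the $\phi_W$, with $|W|\ge1$ and $EW=0$, is within $C\omega^2EW^2$ of $f_0$. We consider the possible values of $u_t$.

- The value $A_l$, for $1\le l\le L$, occurs with $W=-z_l$ with probability $p_l/k$. It occurs with $W=z_{l-1}$ with probability $p_{l-1}/(2k)$. The conditional mean of $W$ is zero, since $2p_lz_l=p_{l-1}z_{l-1}$. For $l\le L_0$, the conditional density is exactly $f_0$. The value $-A_l$ is symmetric. By Jensen's inequality, these values contribute at most $(C\omega^4/k)\sum_{l\ge L_0}p_lz_l^4$.
- The value $0$ has probability at least $1/3$, and given it $W$ is symmetric. It contributes at most $C\omega^4(\sum_{l>L_0}p_lz_l^2)^2$. Cauchy–Schwarz and (10) give the same bound as before.
- The values $\pm A_{L+1}$ contribute at most $C\omega^2p_Lz_L^2/k$.

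Adding these contributions and using (10),
$$\chi^2\le C(\tau/k)^q\Big[\omega^4\sum_{i=0}^D\{1+\min(i,D-i)\}^6\,2^{i(3\alpha-4)}+\omega^22^{D(\alpha-2)}\Big].$$
The last term is $O(\omega^q)$. The first is $O(\omega^4)$ for $\alpha<4/3$, is $O(\omega^q)$ for $\alpha>4/3$, and is $O\{\omega^4\log^7(e/\omega)\}$ for $\alpha=4/3$. ∎

The next lemma uses the rectangle and entropy method of communication complexity (Razborov, 1992; compare Braverman et al., 2016).

**Lemma 3.** If $T$ is uniformly random in the design of Section 6, every split procedure with budget $N$ satisfies
$$\Pr(\hat T=T)\le k^2/K+1/s+k(1+\chi^2)^{n/2}\sqrt{3N/s}.$$

*Proof.* Except with probability $k^2/K$, the true predictors lie in distinct subsets. Condition on the seed, the partition and these subsets, which we label $t=1,\dots,k$. The positions $J_t$ of the true columns are independent and uniform.

Call this experiment $\mathbb P_1$. Under $\mathbb P_0$, keep the laws of the response and of $J$, but draw all columns independently from $\mu^n$, independently of both. The record is then independent of $J$, so $\mathbb P_0(\hat T=T)\le1/s$.

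Given a record, let $\mathcal A_t$ be the set of values of the unreported columns of subset $t$ that are consistent with its bits. Let $a_t$ be the product measure of this set. Under $\mathbb P_0$, the density of the record is the product of these numbers over all subsets. The reference measure consists of the laws of the response and the reported columns, and counting measure on the bits.

Let $f_{t,j}$ be the density, relative to $\mu^n$, of column $j$ under the product measure conditioned on $\mathcal A_t$. Set $f_{t,j}=0$ if that column was reported. On records containing no true column, the likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ is
$$E_y\prod_{t=1}^kf_{t,J_t}(X_t'),$$
where $E_y$ averages over a fresh copy $(X'_1,\dots,X'_k)$ of the true columns given the response.

We have $\prod_t\min(1,f_t)\ge1-\sum_t(1-f_t)_+$. Hence the laws of the record and $J$ under the two experiments have total variation distance at most
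$$\sum_tE_0E_y\{1-f_{t,J_t}(X'_t)\}_+\le(1+\chi^2)^{n/2}\sum_t\Big\{E_0\int(1-f_{t,J_t})_+^2\,d\mu^n\Big\}^{1/2},\tag{11}$$
where the second step is Cauchy–Schwarz.

Now $(1-f)_+^2\le2(f\log f-f+1)$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. As at most $N$ columns are reported,
$$\sum_j\int(1-f_{t,j})_+^2\,d\mu^n\le N+2\log(1/a_t).$$

It remains to bound the last term. Replace the bits of subset $t$ by fair coin flips, stopping if a budget would be exceeded. This replaces the factor $a_t$ in the density of a record by a factor of at least $2^{-N}$. The new density has total mass at most one, so $E_0(1/a_t)\le2^N$. Jensen's inequality gives $E_0\log(1/a_t)\le N\log2$.

Averaging over $J_t$, each expression in braces on the right of (11) is at most $3N/s$. ∎

Under the hypotheses of Theorem 4, Lemma 2 gives $n\chi^2\le(\log s)/4$. Lemma 3 then bounds the average success probability by $k^2/K+3s^{-1/8}$. At least one choice of $T$ satisfies the same bound. ∎

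### A.6 Proof of Theorem 5

Sufficiency follows from Theorems 1 and 2 in case (a), and from Theorems 1 and 3 when $\alpha\le4/3$. The required value of $\bar r$ is at most $Cn^*/\log P$. The budgets in Section 7 are $P^{o(1)}$, because $m\le n$.

For necessity, $k^2P^{1/5}\le\sqrt s$ for large $P$, and $k^2/K\to0$, so Theorem 4 applies. If $\alpha>4/3$, then $q<4$ and $n_0=\{k/(\delta b)\}^q$. If $1<\alpha<4/3$ and $k,\delta$ are fixed, then $n_0\asymp b^{-4}$. At $\alpha=4/3$, the stated logarithmic factor appears. For $\alpha=1$, use the design for $\alpha=5/4$, which also satisfies (M$_1$). ∎
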